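# A short proof of the restricted Lipschitz bound for approximately orthogonal projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized projected gradient descent solves inverse problems by alternating gradient steps with a projection, possibly learned, onto a low-dimensional model set. Its convergence rate is governed by the restricted Lipschitz constant of this projection. For homogeneous models, Joundi, Traonmilin and Newson bounded this constant using an orthogonality defect $\Psi$ and an angular defect $\Phi$. When $\Psi^2+\Phi^2<1$, it exceeds the constant of the orthogonal projection by at most $\Psi/\sqrt{1-\Psi^2-\Phi^2}+\Phi$. In this paper, we prove their theorem with three displayed inequalities and no lemma. The tools are the Frobenius norm of a matrix of rank at most two, the Pythagorean theorem and the triangle inequality. The proof gives the smaller bound $(\Psi+\Phi^2)/\sqrt{1-\Psi^2}$, valid whenever $\Psi<1$. Two planar examples show that this bound is attained when $\Phi=0$ and that the exponent of $\Phi$ is optimal.

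## 1. Introduction

In a linear inverse problem, an unknown $\hat x\in\mathbb R^n$ must be estimated from measurements

$$y=\mathbf A\hat x+e, \tag{1.1}$$

with $\mathbf A\in\mathbb R^{m\times n}$ known and $e$ a noise vector. When $m<n$, one compensates for the missing measurements by assuming that $\hat x$ belongs to a model set $\Sigma$. Generalized projected gradient descent (GPGD) exploits this assumption through a map $P$ with values in $\Sigma$. From a starting point $x_0$ and with a step size $\gamma\ge0$, it computes

$$x_{k+1}=P(x_k)-\gamma\mathbf A^T\big(\mathbf AP(x_k)-y\big). \tag{1.2}$$

The iterations converge linearly, up to the noise level, if the restricted isometry constant of the measurements times the restricted Lipschitz constant of $P$ is less than one [5, 8]. The second constant is hard to evaluate when $P$ is a neural network. The main theorem of Joundi, Traonmilin and Newson [5, Theorem 2.7] bounds it by two geometric quantities. One of them depends on $P$ alone, which is the justification for their stochastic orthogonal regularization (SOR) of the training loss. Here we look for the most direct route to this theorem.

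### 1.1. Contributions

In Section 2, we state the theorem of [5] in a stronger form, with a weaker hypothesis and a smaller bound (Theorem 2.5). Its complete proof is in Appendix B and uses no result from the literature.

The proof rests on one observation. Project a point orthogonally onto the line through its image by $P$. The distance from the result to the nearest point of $\Sigma$ is controlled by $\Phi^2$, whereas [5] controls it by $\Phi$. This sharper estimate takes one line, and it leaves enough room to conclude with the triangle inequality. In Section 3, we test the resulting bound on two examples.

### 1.2. Related Work

Blumensath [1] proved linear convergence of projected gradient descent on unions of subspaces, and Golbabaee and Davies [3] studied inexact projections. Traonmilin, Aujol and Guennec [8] introduced the restricted Lipschitz property and used it to prove noiseless recovery. Stability to noise was added in [5]. Later work treats model and projection errors [4] and a variant of regularization by denoising [7].

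The only earlier proof of the theorem that we know is in [5, Appendix C]. We keep three of the ideas of [5]:

- the intermediate point, called $w$ below;
- the expression of the orthogonality defect as a ratio of lengths involving $w$;
- the passage from a deviation bound to a restricted Lipschitz constant [5, Theorem 2.6].

We replace the two estimates that form the bulk of that proof, as explained in Section 2.2. The formula for the distance between two orthogonal projectors in terms of angles is classical [2, 6], and we verify the case that we need.

All references to [5] are to its revised version. The first arXiv version contains a different statement, which bounds a ratio of residuals.

## 2. Approximate orthogonality and linear convergence of generalized projected gradient descent

This section sets up the framework of [5, 8] and states the result. Proofs are deferred to the appendices. Throughout, $\|\cdot\|$ is the Euclidean norm.

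### 2.1. Definitions

**Definition 2.1** (Restricted isometry constant). For a matrix $\mathbf B$, we denote by $\delta_\Sigma(\mathbf B)$ the least $\delta\ge 0$ such that $\|(\mathbf I-\mathbf B)(x-x')\|\le\delta\|x-x'\|$ for all $x,x'\in\Sigma$.

**Definition 2.2** (Projections). A *generalized projection* onto $\Sigma$ assigns to each $z\in\mathbb R^n$ a nonempty subset $P(z)$ of $\Sigma$. The set $\Sigma$ is *proximinal* if every $z$ has a nearest point in $\Sigma$. These nearest points form the *orthogonal projection* $P_\Sigma^\perp(z)$.

In (1.2), $P(x_k)$ stands for one arbitrarily chosen element of this set.

**Definition 2.3** (Restricted Lipschitz property). A generalized projection $P$ is *restricted $\beta$-Lipschitz* if

$$\|p-x\|\le\beta\|z-x\|\qquad\text{for all } z\in\mathbb R^n,\ p\in P(z),\ x\in\Sigma.$$

We write $\beta^\perp$ for the least such constant for $P_\Sigma^\perp$. It is at most $2$, because a nearest point $q$ satisfies $\|q-x\|\le\|q-z\|+\|z-x\|\le2\|z-x\|$.

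The role of these constants is explained by the following known result.

**Theorem 2.4** (Stable linear recovery [5, 8]). *Let $P$ be a restricted $\beta$-Lipschitz generalized projection onto $\Sigma$, and suppose $r:=\beta\,\delta_\Sigma(\gamma\mathbf A^T\mathbf A)<1$. If $\hat x\in\Sigma$ and $y$ is given by (1.1), then the iterates (1.2) satisfy*

$$\|x_k-\hat x\|\le r^k\|x_0-\hat x\|+\gamma\,\frac{1-r^k}{1-r}\,\|\mathbf A^Te\|.$$

### 2.2. Restricted Lipschitz constants from two angles

From now on, $\Sigma$ is proximinal and *homogeneous*, meaning that $\mathbb Rx\subset\Sigma$ for every $x\in\Sigma$. We set aside the trivial model $\{0\}$, for which $P=P_\Sigma^\perp$.

Let $\alpha(a,b):=\langle a,b\rangle/(\|a\|\|b\|)$. Following [5], we associate three constants with a generalized projection $P$:

$$L':=\sup\frac{\|p-q\|}{\|z-q\|},\qquad \Psi:=\sup|\alpha(p,z-p)|,\qquad \Phi:=\sup\left(\frac{2\sqrt{1-\alpha(p,q)^2}}{1-\alpha(z,q)^2}\right)^{1/2}.$$

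The suprema run over $z\notin\Sigma$, $p\in P(z)$ and $q\in P_\Sigma^\perp(z)$. Our argument treats one triple $(z,p,q)$ at a time, so it applies equally to fixed selections of the two projections.

The constants $\Psi$ and $\Phi$ involve the directions of $p$ and $q$. If one of these points is zero, its direction is taken to be a unit vector of $\Sigma$, consistently with the proof in [5]. Any choice is allowed.

**Theorem 2.5.** *Let $\Sigma$ be a homogeneous proximinal set, and let $P$ be a generalized projection onto $\Sigma$ that fixes every point of $\Sigma$. Suppose $\Psi<1$ and $\Phi<\infty$. Then $P$ is restricted $(\beta^\perp+L')$-Lipschitz, and*

$$L'\le\frac{\Psi+\Phi^2}{\sqrt{1-\Psi^2}}. \tag{2.1}$$

*In particular, if $\Psi^2+\Phi^2<1$, then*

$$L'\le\frac{\Psi}{\sqrt{1-\Psi^2-\Phi^2}}+\Phi. \tag{2.2}$$

The restricted Lipschitz assertion together with (2.2) is exactly [5, Theorem 2.7]. By Theorem 2.4, GPGD recovers $\hat x$ stably at the rate

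$$r=\delta_\Sigma(\gamma\mathbf A^T\mathbf A)\left(\beta^\perp+\frac{\Psi+\Phi^2}{\sqrt{1-\Psi^2}}\right)$$

whenever this number is less than one.

To compare the two proofs, let $w$ be the orthogonal projection of $z$ onto the line spanned by $p$. The proof in [5] contains two separate computations involving $\Phi$.

- The first bounds $\|z-p\|/\|z-q\|$. It expands a difference of squared residuals, completes a square, factors the remainder, applies the Cauchy–Schwarz inequality and inverts the result. The inversion requires $\Psi^2+\Phi^2<1$. This whole computation is absent from our proof.
- The second gives $\|w-q\|\le\Phi\|z-q\|$. It expands $\|w-q\|^2$, compares $\|w\|$ with $\|q\|$, and applies the Cauchy–Schwarz inequality twice. We instead view $w-q$ as a matrix applied to $z$, and read off $\|w-q\|\le\Phi^2\|z-q\|/\sqrt2$.

The square on $\Phi$ is what allows the first computation to be dropped. With the estimate of [5] in its place, our last step would only give $\Psi(1+\Phi)/\sqrt{1-\Psi^2}+\Phi$. For fixed $\Psi>0$ and small $\Phi>0$, this is weaker than (2.2).

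## 3. Examples

We examine the two terms of (2.1) separately. Nothing in this section is needed for the proof.

### 3.1. Dependence on the orthogonality defect

Let $\Sigma=\mathbb R\times\{0\}$ and $P(a,b)=(a+\tau|b|,0)$, with $\tau\ge0$. Since $\Sigma$ is a single line, $\Phi=0$. For $z=(a,b)$, we have $q=(a,0)$ and $z-p=(-\tau|b|,b)$. Hence

$$\Psi=\frac{\tau}{\sqrt{1+\tau^2}},\qquad L'=\tau=\frac{\Psi}{\sqrt{1-\Psi^2}}.$$

Thus (2.1) is attained for every value of $\Psi$ in $[0,1)$.

### 3.2. Dependence on the angular defect

For $0<\theta<\pi/4$, let $\Sigma=\{(a,b):|b|\le|a|\tan\theta\}$, and let $P$ select one nearest point of $\Sigma$. Then $\Psi=0$.

The nearest point is unique except at the nonzero points of the vertical axis. The two nearest points to $z=(0,1)$ are $\sin\theta\,(\pm\cos\theta,\sin\theta)$. They lie at distance $\cos\theta$ from $z$ and $\sin2\theta$ from each other, on lines that meet at the angle $2\theta$. By scaling,

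$$L'=\frac{\sin 2\theta}{\cos\theta}=2\sin\theta,\qquad \Phi^2=\frac{2\sin2\theta}{\cos^2\theta}=4\tan\theta.$$

So $L'\sim\Phi^2/2$ as $\theta\to0$, and the exponent of $\Phi$ in (2.1) cannot be increased.

## 4. Discussion and Limitations

- We do not claim that the coefficient of $\Phi^2$ is optimal. We chose the estimates that give the shortest proof, and in Section 3.2 they lose a factor tending to $2$.
- The constant $\Phi$ still involves the unknown orthogonal projection. It now enters only at second order, but the question raised in [5] of controlling it during training is not answered here.
- As in [5], the guarantee involves the supremum of the orthogonality defect, while SOR penalizes its mean.

## 5. Conclusion

The restricted Lipschitz bound of Joundi, Traonmilin and Newson follows from one estimate for each of its two angles and the triangle inequality. The same argument removes the joint condition $\Psi^2+\Phi^2<1$ and gives the correct order in $\Phi$. The best bound on $L'$ when both defects are positive remains to be determined.

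**MSC codes.** 68U10, 90C26, 94A08

## Appendix A. Proof of Theorem 2.4

We include the argument of [5, 8] for completeness. By (1.1) and (1.2),

$$x_{k+1}-\hat x=(\mathbf I-\gamma\mathbf A^T\mathbf A)\big(P(x_k)-\hat x\big)+\gamma\mathbf A^Te.$$

Both $P(x_k)$ and $\hat x$ lie in $\Sigma$, so Definitions 2.1 and 2.3 give $\|x_{k+1}-\hat x\|\le r\|x_k-\hat x\|+\gamma\|\mathbf A^Te\|$. Iterating this inequality proves the theorem. ∎

## Appendix B. Proof of Theorem 2.5

Fix $z\notin\Sigma$, $p\in P(z)$ and $q\in P_\Sigma^\perp(z)$. Let $u,v\in\Sigma$ be the unit directions of $p$ and $q$, and set

$$w:=uu^Tz,\qquad d:=\|z-q\|,\qquad c:=\sqrt{1-\Psi^2}.$$

Since $\mathbb Rv\subset\Sigma$, the point $q$ is the nearest point to $z$ on this line. Hence $q=vv^Tz$ and $d^2/\|z\|^2=1-\alpha(z,v)^2\le1$.

The symmetric matrix $uu^T-vv^T$ has squared Frobenius norm $\operatorname{tr}\big((uu^T-vv^T)^2\big)=2-2\langle u,v\rangle^2$. Applying this matrix to $z$ and using the definition of $\Phi$, we get

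$$\|w-q\|\le\sqrt{2-2\langle u,v\rangle^2}\;\|z\|\le\frac{\Phi^2d^2}{\sqrt2\,\|z\|}\le\frac{\Phi^2d}{\sqrt2}. \tag{B.1}$$

The definition of $\Psi$ gives $\|p-w\|=|\langle u,z-p\rangle|\le\Psi\|z-p\|$. As $z-w$ is orthogonal to $u$, we have $\|z-p\|^2=\|z-w\|^2+\|p-w\|^2$. Therefore

$$c\,\|p-w\|\le\Psi\,\|z-w\|. \tag{B.2}$$

We now use the triangle inequality twice, together with $\Psi+c\le\sqrt{2(\Psi^2+c^2)}=\sqrt2$:

$$c\,\|p-q\|\overset{\text{(B.2)}}{\le}\Psi\|z-w\|+c\,\|w-q\|\le\Psi d+(\Psi+c)\|w-q\|\overset{\text{(B.1)}}{\le}(\Psi+\Phi^2)\,d. \tag{B.3}$$

This proves (2.1). If $\Psi^2+\Phi^2<1$, then $\Phi<c$, so $\Phi^2/c\le\Phi$. Since also $c\ge\sqrt{1-\Psi^2-\Phi^2}$, we obtain (2.2).

Finally, $\|p-q\|\le L'\|z-q\|$ holds for every $z\in\mathbb R^n$, because $p=q=z$ when $z\in\Sigma$. For any $x\in\Sigma$, we have $\|z-q\|\le\|z-x\|$, and so $\|p-x\|\le\|p-q\|+\|q-x\|\le(L'+\beta^\perp)\|z-x\|$. ∎
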